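# Private Private Information via Random Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Sandomirskiy, and Tamuz showed that independent signals about a state are maximally informative exactly when they can be represented by a partition of the cube that is determined by its projections. We give a short proof of this theorem for any number of signals and states. The main step is an explicit martingale of $2\times2$ switches, which rounds a randomized partition without changing its projections. We also prove their criterion for two signals and two states directly, from a single inequality.

## 1 Introduction

Signals that reveal nothing about one another cannot all reveal much about a common state. He, Sandomirskiy, and Tamuz (2021), henceforth HST, call such signals *private private* and determine when they are as informative as independence allows. The purpose of this paper is to simplify the proof of their characterization.

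For an example, give two agents the coordinates of a uniform point in the unit square, and let the state record whether the point lies in a set $A$. If $A$ consists of the black cells of a $2\times2$ checkerboard, neither agent learns anything, so there is room for improvement. This set also cannot be recovered from the lengths of its horizontal and vertical sections, since the white cells have the same lengths. If $A$ is instead the triangle above the anti-diagonal, then its section lengths do determine it, and no improvement is possible. The theorem of HST says that these two properties always go together.

**Main Results.** We prove the general form of this theorem, for $n\ge2$ signals with arbitrary signal spaces and any finite set of states (Theorem 2). The proof uses two short lemmas and a rounding procedure. Beyond basic measure theory, it relies only on Blackwell's theorem and the convergence of bounded martingales.

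The original proof also uses Blackwell's theorem. It passes through nine lemmas and has three further components, none of which is needed here.

1. HST pass from randomized partitions to ordinary ones using weak compactness, the Krein–Milman theorem, and a theorem of Gutmann, Kemperman, Reeds, and Shepp (1991). We iterate one explicit formula and apply the Cauchy–Schwarz inequality (Proposition 1).
2. They first represent every structure by a partition, using secret sharing and isomorphisms of probability spaces. In our argument, optimality itself produces the partition.
3. They show that an improvement is strict through an inequality for mutual information. We reveal one fair coin and write down the new posterior.

For two signals and a binary state, HST show that optimality amounts to conjugacy of the belief distributions (Theorem 1). They deduce this from the general theorem and a theorem of Lorentz (1949). Our proof uses neither, and Lorentz's theorem becomes a corollary.

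**More Related Literature.** Two ideas in our proof of Theorem 2 are due to HST: garbling a dominating structure signal by signal, and improving a structure by disclosing leftover randomness to one agent.

It is known that randomization can be removed while preserving projections. See Gutmann et al. (1991) for two states and Chen, He, Li, and Sun (2019) for finitely many. Both papers argue through extreme points, and our contribution to Proposition 1 is its proof. That proof adapts to the continuum the interchanges of Ryser (1957) and the unbiased rounding of finite matrices (Gandhi, Khuller, Parthasarathy, and Srinivasan, 2006; Doerr, Friedrich, Klein, and Osbild, 2006). Its one estimate is the standard count of four-cycles in a bipartite graph.

The inequality behind Theorem 1 is the easy half of the criterion of Lorentz (1949), Gale (1957), and Ryser (1957), written in terms of beliefs. Versions of it appear in Gutmann et al. (1991) and in the characterization of privacy-preserving signals by Strack and Yang (2024), and we claim no novelty for it. Yang and Yang (2025) use the results of Gutmann et al. to describe the extreme points of the feasible belief quantiles for a binary state.

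## 2 Model

The state $\omega$ takes values in $\Omega=\{0,\dots,m-1\}$, where $m\ge2$, and has a full-support prior. We write $e_k\in\Delta(\Omega)\subset\mathbb R^m$ for the point mass at $k$. A *private private structure* $\mathcal I=(\omega,s_1,\dots,s_n)$, where $n\ge2$, is a joint distribution of the state and $n$ mutually independent signals. The posterior induced by $s_i$ is $p(s_i)=\mathbb E[e_\omega\mid s_i]$. Its law $\mu_i$ is the $i$th *belief distribution*.

Write $\nu\succeq\mu$ if $\int\varphi\,d\nu\ge\int\varphi\,d\mu$ for all continuous convex $\varphi$ on $\Delta(\Omega)$. This is a partial order, and comparable distributions have the same mean.

**Definition 1.** A structure with belief distributions $(\nu_i)$ *dominates* one with belief distributions $(\mu_i)$ if $\nu_i\succeq\mu_i$ for all $i$. The two are *equivalent* if $\nu_i=\mu_i$ for all $i$. A private private structure is *Blackwell-Pareto optimal* if it is equivalent to every private private structure that dominates it.

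We use the following classical result.

**Blackwell's theorem** (Blackwell, 1953). *Let $(\omega,s)$ and $(\omega',s')$ be one-signal structures with standard Borel signal spaces and belief distributions $\nu$ and $\mu$, respectively. If $\nu\succeq\mu$, there is a Borel map $\gamma$ such that $(\omega,\gamma(s,r))$ has the law of $(\omega',s')$, where the noise $r$ is uniform on $[0,1]$ and independent of $(\omega,s)$.*

The signal $\gamma(s,r)$ is a *garbling* of $s$. By this theorem and Jensen's inequality, allowing discontinuous convex $\varphi$ would not change the order $\succeq$.

## 3 Optimality and Conjugate Distributions

Let $n=m=2$, and identify a belief with the probability it assigns to $\omega=1$. For a distribution $\mu$ on $[0,1]$ with cumulative distribution function $F$, set
$$F^{-1}(x)=\min\{y\in[0,1]:F(y)\ge x\},\qquad \hat F(x)=1-F^{-1}(1-x).$$
For all $x,y\in[0,1]$, these definitions give
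$$F(y)\ge1-x\iff\hat F(x)\ge1-y.\tag{1}$$
Taking $y$ uniform in (1) shows that $\hat F$ is the distribution function of $1-F(y)$. The corresponding law $\hat\mu$ is the *conjugate* of $\mu$. Since (1) is symmetric, the conjugate of $\hat\mu$ is $\mu$.

**Theorem 1** (HST). *A private private structure with two signals and a binary state is Blackwell-Pareto optimal if and only if $\mu_2=\hat\mu_1$.*

The idea is that an event determined by $s_2$ keeps its probability $c$ after $s_1$ is observed. Given $s_1$, it therefore overlaps $\{\omega=1\}$ with probability at most $\min\{p(s_1),c\}$. The conjugate attains this bound for every $c$. Because the bound is concave in $p(s_1)$, improving the first signal can only tighten it. The proof is in Appendix A.4.

## 4 Optimality and Partitions of Uniqueness

We return to general $n$ and $m$. Cubes carry Lebesgue measure, and sets or functions that agree almost everywhere are identified.

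A *rule* is a Borel map $g\colon[0,1]^n\to\Delta(\Omega)$; HST call it a fuzzy partition. In the private private structure *associated* with $g$, the signals are the coordinates of a uniform point $x$, and the state is drawn from $g(x)$. The posterior induced by $x_i$ is the *projection*
$$\alpha_i^g(x_i)=\int g(x_i,x_{-i})\,dx_{-i}.$$
We use the same notation for projections of real-valued functions.

A rule is *pure* if it takes values in $\{e_0,\dots,e_{m-1}\}$ almost everywhere. Equivalently, $\int g_kg_l=0$ whenever $k\ne l$. Pure rules correspond to measurable partitions $(A_0,\dots,A_{m-1})$ of the cube, through $A_k=\{g=e_k\}$.

**Definition 2.** A *partition of uniqueness* is a pure rule whose $n$ projections are shared by no other pure rule. When $m=2$, its cell $A_1$ is called a *set of uniqueness*.

**Theorem 2** (HST). *For any $n\ge2$ and any finite $\Omega$, the Blackwell-Pareto optimal private private structures are exactly those equivalent to the structure associated with some partition of uniqueness.*

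Here is the reasoning. A rule that is not pure can be improved, by letting a coin tilt the state and showing the coin to one agent. So all rules representing an optimal structure are pure. Two of them with the same projections must coincide, since their average is also pure.

Conversely, garbling a strict improvement of a partition gives a rule that has the same projections and is not pure. The definition of uniqueness concerns only pure rules, so we need a way to round. This is where the difficulty of the theorem lies.

**Proposition 1.** *For every rule $g$ there is a jointly measurable random rule $g^\infty$ with $\mathbb E[g^\infty]=g$ that, almost surely, is pure and has the same projections as $g$.*

To round, we reflect the first two coordinates at random. This groups the points of the cube into quadruples, each forming the corners of a rectangle. On all rectangles at once, we move probability between two states in the pattern
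$$\begin{pmatrix}+&-\\-&+\end{pmatrix}$$
or its negative, with equal chances. Repeating this step gives a bounded martingale with constant projections. A set of positive measure contains the corners of many rectangles, so the martingale can come to rest only at a pure rule. The proofs are in Appendices A.1–A.3.

## 5 Application to Planar Tomography

Comparing the two theorems recovers the criterion of Lorentz (1949).

**Corollary 1.** *A set $A\subseteq[0,1]^2$ of measure strictly between $0$ and $1$ is a set of uniqueness if and only if the two projections of its indicator have conjugate distributions.*

Indeed, by Theorem 1, conjugacy means that the structure associated with $A$ is optimal. Uniqueness implies this by Theorem 2. For the converse, apply the first half of Appendix A.3 to the projections of $A$.

# Appendix

## A Omitted Proofs

### A.1 Preliminary Lemmas

**Lemma 1.** *If a rule $g$ is not pure, its associated structure is not Blackwell-Pareto optimal.*

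*Proof.* Choose $k\ne l$ such that $u=g_kg_l$ has positive integral. Let $x$ be uniform on the cube and let $\theta=\pm1$ be an independent fair coin. Draw the state from
$$g(x)+\theta\,u(x)(e_k-e_l),$$
which is a probability vector because $0\le u\le\min\{g_k,g_l\}$. The signals $(x_1,\theta),x_2,\dots,x_n$ are independent. For $i\ge2$ the posterior is still $\alpha_i^g(x_i)$, while the first posterior becomes
$$\alpha_1^g(x_1)+\theta\,\alpha_1^u(x_1)(e_k-e_l).$$
By Jensen's inequality, the new structure dominates the old one. They are not equivalent, since the expected squared norm of the first posterior has increased by $2\int(\alpha_1^u)^2>0$. ∎

**Lemma 2.** *Let $(\omega,s_1,\dots,s_n)$ be a private private structure with belief distributions $\nu_i$. Let $\alpha_i\colon[0,1]\to\Delta(\Omega)$ be Borel maps with laws $\mu_i\preceq\nu_i$. Then there is a rule $g$ with projections $\alpha_1,\dots,\alpha_n$ such that, if $g$ is pure, $\nu_i=\mu_i$ for all $i$.*

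*Proof.* The posteriors $q_i=p(s_i)$ are independent and satisfy $\mathbb E[e_\omega\mid q_i]=q_i$. A uniform signal $x_i$, with a state drawn from $\alpha_i(x_i)$, has belief distribution $\mu_i$. By Blackwell's theorem, we can obtain such a signal by garbling $q_i$. Do so for every $i$, with independent noise. The pairs $(q_i,x_i)$ are then independent across $i$, the point $x$ is uniform on the cube, and
$$\mathbb E[e_\omega\mid x_i]=\alpha_i(x_i),\qquad\mathbb E[e_\omega\mid q_i,x_i]=q_i.$$
By the first identity, the rule $g(x)=\mathbb E[e_\omega\mid x]$ has projections $\alpha_i$.

If $g$ is pure, then $e_\omega=g(x)$ almost surely. Since $x_{-i}$ is independent of $(q_i,x_i)$, the second identity gives
$$q_i=\mathbb E[g(x)\mid q_i,x_i]=\alpha_i(x_i).$$
Hence $\nu_i=\mu_i$. ∎

### A.2 Proof of Proposition 1

We work on $[0,1)^n$ and write $x=(x_1,x_2,z)$, where $z$ is absent if $n=2$.

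*One switch.* Take a rule $g$, states $k\ne l$, and $a_1,a_2\in[0,1)$. Put $u=g_kg_l$ and $x_i'=(a_i-x_i)\bmod1$, and define
$$h(x)=\operatorname{sgn}(x_1-x_1')\operatorname{sgn}(x_2-x_2')\;u(x_1,x_2,z)\,u(x_1',x_2,z)\,u(x_1,x_2',z)\,u(x_1',x_2',z).$$
The *switch* replaces $g$ by $g+h\,(e_k-e_l)$. This is again a rule, because $|h|\le u\le\min\{g_k,g_l\}$.

For $i=1,2$, the map $x_i\mapsto x_i'$ is a measure-preserving involution that reverses the sign of $h$. Thus $\int h\,dx_1=\int h\,dx_2=0$. Every projection integrates out $x_1$ or $x_2$, so the switch preserves all projections.

If $a_1,a_2,x$ are independent and uniform, then so are $x_1,x_1',x_2,x_2',z$. Averaging over $a_1,a_2$ and applying Cauchy–Schwarz twice therefore gives
$$\begin{aligned}
\mathbb E\int|h|&=\int\Big(\int u(x_1,x_2,z)\,u(x_1',x_2,z)\,dx_2\Big)^2dx_1\,dx_1'\,dz\\
&\ge\Big(\int\Big(\int u\,dx_1\Big)^2dx_2\,dz\Big)^2\ \ge\ \Big(\int u\Big)^4.
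\end{aligned}\tag{2}$$

*Iteration.* Let $g^0=g$. Obtain $g^{t+1}$ from $g^t$ by a switch in which $a_1$, $a_2$, and the ordered pair $(k,l)$ are drawn uniformly, independently of each other and of the past. Each $g^t(x)$ is jointly Borel in $x$ and these draws.

Exchanging $k$ and $l$ leaves $h$ unchanged and reverses $e_k-e_l$. So for every $x$, the sequence $g^t(x)$ is a bounded martingale, and it converges almost surely. Let $g^\infty(x)$ be the limit where it exists, and $e_0$ elsewhere. By Fubini's theorem, with probability one $g^t\to g^\infty$ almost everywhere. Bounded convergence shows that $\mathbb E[g^\infty(x)]=g(x)$, and that $g^\infty$ almost surely has the projections of $g$.

Finally, fix $k\ne l$. At each step this pair is drawn with probability at least $m^{-2}$, so (2) yields
$$\mathbb E\int\big|g_k^{t+1}-g_k^t\big|\ \ge\ m^{-2}\,\mathbb E\Big[\Big(\int g_k^t\,g_l^t\Big)^4\Big].$$
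Let $t\to\infty$ and apply bounded convergence to both sides. The left side tends to zero, so $\int g_k^\infty g_l^\infty=0$ almost surely. As this holds for every pair, $g^\infty$ is almost surely pure. ∎

### A.3 Proof of Theorem 2

Let $\mathcal I$ be a private private structure with belief distributions $\mu_1,\dots,\mu_n$.

Suppose that $\mathcal I$ is optimal. Choose any Borel maps $\alpha_i\colon[0,1]\to\Delta(\Omega)$ with laws $\mu_i$. Lemma 2, applied to $\mathcal I$ itself, provides a rule $g$ with these projections. Every rule with these projections gives a structure equivalent to $\mathcal I$, and so is pure by Lemma 1. If $g'$ is any such rule, then $g$, $g'$, and $(g+g')/2$ are all pure, which forces $g'=g$. Thus $g$ is a partition of uniqueness whose associated structure is equivalent to $\mathcal I$.

Conversely, suppose that $\mathcal I$ is equivalent to the structure associated with a partition of uniqueness $f$. Let $\mathcal J$ be a private private structure dominating $\mathcal I$. Apply Lemma 2 to $\mathcal J$ and the projections of $f$, obtaining a rule $g$. Almost surely, its rounding $g^\infty$ from Proposition 1 is pure and has the projections of $f$, and therefore equals $f$. By Fubini's theorem, $g=\mathbb E[g^\infty]=f$ almost everywhere. So $g$ is pure, and Lemma 2 shows that $\mathcal J$ is equivalent to $\mathcal I$. ∎

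### A.4 Proof of Theorem 1

**Lemma 3.** *Let $n=m=2$, and let $\mu$ be a distribution on $[0,1]$ with mean in $(0,1)$.*

*(a) Some private private structure has belief distributions $(\mu,\hat\mu)$.*

*(b) If a private private structure has belief distributions $(\nu_1,\nu_2)$ with $\nu_1\succeq\mu$, then $\nu_2\preceq\hat\mu$.*

*Proof.* Let $F$ be the distribution function of $\mu$.

(a) Draw $s_1$ from $\mu$ and an independent uniform $s_2$, and let $\omega=1$ exactly when $s_2<s_1$. The posteriors are $s_1$ and $1-F(s_2)$, whose laws are $\mu$ and $\hat\mu$.

(b) Fix $t\in[0,1]$, and put $E=\{p(s_2)>t\}$ and $c=\mathbb P[E]$. Independence of the signals gives $\mathbb P[\omega=1,\,E\mid s_1]\le\min\{p(s_1),c\}$. Taking expectations, and then using $\nu_1\succeq\mu$ with the concave function $q\mapsto\min\{q,c\}$, we get
$$\begin{aligned}
\int(q-t)^+\,d\nu_2&=\mathbb P[\omega=1,\,E]-tc\ \le\ \int\min\{q,c\}\,d\mu-tc\\
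&=\int_0^c\big(1-F(y)-t\big)\,dy\ \le\ \int_0^1\big(1-F(y)-t\big)^+dy\ =\ \int(q-t)^+\,d\hat\mu.
\end{aligned}$$
The distributions $\nu_2$, $\nu_1$, and $\mu$ have the same mean, and by (a) so does $\hat\mu$. Every continuous convex function on $[0,1]$ is a uniform limit of affine functions plus nonnegative combinations of the functions $(q-t)^+$. Hence $\nu_2\preceq\hat\mu$. ∎

*Proof of Theorem 1.* By Lemma 3, a private private structure with belief distributions $(\mu_1,\mu_2)$ is dominated by one with $(\mu_1,\hat\mu_1)$. Optimality therefore implies $\mu_2=\hat\mu_1$.

Conversely, suppose that $\mu_2=\hat\mu_1$, so that also $\mu_1=\hat\mu_2$. Let $(\nu_1,\nu_2)$ be the belief distributions of a dominating private private structure. Lemma 3(b), applied with the signals in each order, gives $\nu_2\preceq\hat\mu_1=\mu_2$ and $\nu_1\preceq\hat\mu_2=\mu_1$. The two structures are therefore equivalent. ∎
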